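# EXACT COOLING CONDITIONS FOR TAME ANNEALING RULES, CLASSICAL AND QUANTUM

Claude

*Autonomous unpublished manuscript*

Hajek characterized the decreasing cooling schedules under which Metropolis annealing on a weakly reversible finite landscape converges to the global minima. Tsitsiklis extended the characterization to chains whose transition probabilities are comparable to powers of one small parameter. We remove the restriction to powers. The transition probabilities need only be comparable to *tame* functions of the temperature, a class that contains everything built from arithmetic, exponentials and logarithms. For every schedule decreasing to zero, convergence from all starting times and states is equivalent to the divergence of one explicit series. A criterion of the same form holds for every tame family of finite-dimensional quantum channels. For a quantum Metropolis rule satisfying a noncommutative form of weak reversibility, the series is $\sum_k\exp(-d^*/T_k)$, with a depth $d^*$ defined through subspaces. Hajek's criterion is the diagonal case.

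## 1. Introduction

Let $V$ be a nonconstant function on a set $\mathcal S$ of $n$ states, and let $\mathcal S^*$ be its set of minimizers. An annealing algorithm looks for $\mathcal S^*$ by running a Markov chain $(X_k)$ whose $k$th transition matrix $P_k$ is governed by a temperature $T_k$. Throughout,

$$T_1\ge T_2\ge\cdots>0,\qquad T_k\to0. \tag{1.1}$$

Under the Metropolis rule with proposal matrix $R$, a move from $x$ to $y\ne x$ has probability

$$p_T(x,y)=R(x,y)\exp\big(-[V(y)-V(x)]^+/T\big). \tag{1.2}$$

Say that $y$ is reachable from $x$ at height $E$ if some path of possible proposals leads from $x$ to $y$ within $\{V\le E\}$. *Weak reversibility* means that this relation is symmetric for every $E$. Let $d(x)$ be the least $d\ge0$ such that a state cheaper than $x$ is reachable from $x$ at height $V(x)+d$, with $d(x)=\infty$ if there is none. Put $d^*=\max_{x\notin\mathcal S^*}d(x)$. Hajek [10] proved that, for irreducible and weakly reversible $R$, $\Pr[X_k\in\mathcal S^*]\to1$ if and only if $\sum_k\exp(-d^*/T_k)=\infty$.

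We replace (1.2) by a much weaker requirement. Call a function of $T>0$ *tame* if its graph can be defined by a first-order formula using real constants, $+$, $\times$, $<$ and $\exp$. This includes every function obtained from $T$ by arithmetic, real powers, exponentials, logarithms, maxima and minima. We assume that there are tame functions $p_T(x,y)\in[0,1]$ and a constant $K\ge1$ with

$$K^{-1}p_{T_k}(x,y)\le P_k(x,y)\le Kp_{T_k}(x,y)\qquad(x\ne y,\ k\ge1). \tag{1.3}$$

Within these bounds $P_k$ may vary arbitrarily. No irreducibility, aperiodicity or reversibility is assumed.

Heights have no meaning in this generality, and forests take their place. A *forest* is a set of arcs $(x,y)$, $x\ne y$, with no directed cycle and at most one arc leaving each state. A state with no outgoing arc is a *root*. The *weight* of a forest is the product of $p_T$ over its arcs.

Let $\sigma_j(T)$ be the largest weight of a forest with $j$ arcs. Let $\sigma_j^x(T)$ be the largest weight among those in which $x$ is a root. Let $J$ be the largest $j$ for which $\sigma_j>0$ for small $T$. For such $T$ set

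$$r_0=1,\qquad r_j=\sigma_j/\sigma_{j-1}\quad(1\le j\le J),\qquad r_{J+1}=0.$$

Let $j(x)$ be the least $j\le J$ such that $\sigma_j^x/\sigma_j\to0$ as $T\to0$, with $j(x)=J+1$ if there is none. Define

$$\gamma_x=r_{j(x)},\qquad \gamma^*=\min_{x\notin\mathcal S^*}\gamma_x .$$

Finitely many initial terms of the series below may be ignored. "From every start" means from every initial time and every initial state.

**THEOREM 1.** *Assume* (1.1) *and* (1.3), *with $p$ tame.*

(a) *If $\sum_k\gamma_x(T_k)=\infty$, then $\Pr[X_k=x]\to0$ from every start. More precisely, there are constants $c,C,\bar T>0$ and a function $\varepsilon(T)\to0$, depending only on $p$ and $K$, such that for every schedule, whenever $T_s\le\bar T$ and $t\ge s$,*

$$\Pr[X_t=x\mid X_s=z]\le C\exp\Big(-c\sum_{k=s}^{t-1}\gamma_x(T_k)\Big)+\varepsilon(T_s). \tag{1.4}$$

(b) *If $\sum_k\gamma_x(T_k)<\infty$, then $\limsup_k\Pr[X_k=x\mid X_s=x]>0$ for all large $s$.*

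(c) *Consequently, $\Pr[X_k\in\mathcal S^*]\to1$ from every start if and only if*

$$\sum_k\gamma^*(T_k)=\infty .$$

REMARKS. (1) If the arcs with $p_T>0$ form a strongly connected graph for small $T$, then $x$ has positive probability at arbitrarily late times. The failure in (b) then occurs from every start.

(2) The criterion determines $\gamma_x$ up to bounded factors. Indeed, suppose that $r=o(r')$ with $0<r'\le1$. Holding the temperature for $\lceil1/r'\rceil$ steps at successive points where $r/r'\le2^{-i}$ makes one series converge and the other diverge. Comparison with Theorem 3 below therefore shows that $\gamma_x$ is of order $e^{-d(x)/T}$ in Hajek's setting. Thus Theorem 1 contains all three parts of [10, Theorem 1]. The semi-Markov clocks of [10, Theorem 2] are not considered here.

(3) The closest earlier result is that of Tsitsiklis [18]. He gave an exact criterion, without reversibility, when the $p_T(x,y)$ in (1.3) are powers of a single parameter. The same scale of powers underlies Connors and Kumar [6] and the theory surveyed by Catoni [4]. Anily and Federgruen [1] treated general acceptance probabilities, but their sufficient conditions and necessary conditions do not coincide in general. Forest ratios as relaxation rates go back to Wentzell; see [9]. At a fixed parameter value, metastability with rates that are not powers is studied in [2] and [15].

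(4) Our proofs use Lyapunov functions for the dynamics at fixed temperature, which have bounded variation in $T$ because they are tame. Anily and Federgruen [1] used a similar regularity for stationary distributions. Bolte, Gaubert and Vigeral [3] used definability in this way for the discounted values of stochastic games.

EXAMPLES. (1) Suppose a proposal is accepted when $V(y)-V(x)+T\xi\le0$, where $\xi$ is a fresh standard normal variable. An ascent of size $\Delta$ then has probability of order $Te^{-\Delta^2/(2T^2)}$. For different $\Delta$ these functions are not comparable to powers of one function.

Take nearest-neighbor proposals on the path $x_0,\dots,x_m,o$, with $m\ge1$, $V(x_i)=i$ and $V(o)=-1$. For $j\le m$, both $\sigma_j$ and $\sigma_j^{x_0}$ are of order one. Among forests with $m+1$ arcs, the one rooted at $o$ dominates. Hence $\gamma^*$ is of order $T^me^{-m/(2T^2)}$. The schedule $T_k^2=c/\log(k+1)$ succeeds for $c>m/2$ and fails for $c<m/2$. At $c=m/2$ it succeeds exactly when $m\le2$. Under (1.2), by contrast, the critical constant always succeeds.

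(2) Tameness cannot be replaced by monotonicity of the transition probabilities. Take three states, with $P_k(x,y)=P_k(y,x)=\alpha_k$, $P_k(y,o)=\beta_k$, and no other moves. The formula gives $\gamma_x=\min(\alpha_k,\beta_k)$. Let $\eta_i=2^{-i^2}$, and let stage $i$ last $1/\eta_i$ steps. During that stage set $(\alpha,\beta)=(\eta_i,\eta_{i+1})$ for odd $i$ and $(\alpha,\beta)=(\eta_{i+1},\eta_i)$ for even $i$.

Both sequences are nonincreasing, and the series equals $\sum_i\eta_{i+1}/\eta_i<\infty$. Nevertheless, each odd stage followed by an even one carries the chain to $o$ with probability bounded away from zero. So $\Pr[X_k=x]\to0$.

Section 2 states two results that go beyond Markov chains: Theorem 2 on general linear dynamics and Theorem 3 on the quantum Metropolis rule. Theorems 1, 2 and 3 are proved in §§3, 4 and 5.

## 2. Generalization beyond Markov chains

Let $\Omega$ be a compact set spanning a finite-dimensional real vector space. For $T>0$ let $\Phi_T$ be a linear map with $\Phi_T\Omega\subset\Omega$, whose matrix entries are tame. Let $f\neq0$ be a linear functional that is nonnegative on $\Omega$. We study

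$$\rho_{k+1}=\Phi_{T_k}\rho_k,\qquad e(s,t)=\max_{\rho_s\in\Omega}f(\rho_t).$$

For instance, $\Omega$ may be the set of density matrices, $\Phi_T$ a quantum channel, and $f$ the probability of an excited state. The fluctuating factors of (1.3) are not allowed in this section.

For $\theta>0$ put

$$G_\theta=\big(I+\theta(I-\Phi_T)\big)^{-1}=\sum_{N\ge0}\frac{\theta^N}{(1+\theta)^{N+1}}\Phi_T^N,\qquad g(T,\theta)=\max_{\rho\in\Omega}f(G_\theta\rho).$$

This describes a run at fixed temperature whose length is geometric with mean $\theta$. A bounded tame function $\gamma\ge0$ is an *escape rate* if, for every function $\theta=\theta(T)$ tending to infinity as $T\to0$,

$$\theta\gamma\to\infty\ \Longrightarrow\ g(T,\theta)\to0,\qquad \theta\gamma\to0\ \Longrightarrow\ \liminf g(T,\theta)>0. \tag{2.1}$$

**THEOREM 2.** *Under the assumptions above, the following hold.*

(a) *An escape rate $\gamma$ exists, and it is unique up to bounded factors near $T=0$.*

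(b) *For every schedule* (1.1), *$f(\rho_k)\to0$ from every start if and only if $\sum_k\gamma(T_k)=\infty$.*

(c) *There are $c,C,\bar T>0$ and $\varepsilon(T)\to0$, independent of the schedule, such that for $T_s\le\bar T$ and $\Lambda=\sum_{k=s}^{t-1}\gamma(T_k)$,*

$$e(s,t)\le Ce^{-c\Lambda}+\varepsilon(T_s). \tag{2.2}$$

*If $\gamma(T)\to0$, then also*

$$e(s,t)\ge ce^{-C\Lambda}-\varepsilon(T_s). \tag{2.3}$$

We next describe a quantum rule whose escape rate can be computed. Let $H=\sum_{i=0}^qE_i\Pi_i$ be a Hermitian operator on a finite-dimensional Hilbert space $\mathcal H$, with eigenvalues $E_0<\dots<E_q$, $q\ge1$, and spectral projections $\Pi_i$. The proposal is a finite family of operators with $\sum_aA_a^*A_a=I$. A *move* is an operator $M=\Pi_jA_a\Pi_i$, and its *height* is $h(M)=\max(E_i,E_j)$.

Write $\lambda=e^{-1/T}$. Define $\Phi_T\rho=\sum_WW\rho W^*$, where $W$ runs over the operators

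$$\lambda^{[E_j-E_i]^+/2}\,\Pi_jA_a\Pi_i\quad\text{and}\quad Z_i=\Big(\Pi_i-\sum_{a,j}\lambda^{[E_j-E_i]^+}\Pi_iA_a^*\Pi_jA_a\Pi_i\Big)^{1/2}. \tag{2.4}$$

The first kind accepts a move and the second rejects it. Since $\sum_W W^*W=I$, this is a quantum channel, and its entries are tame. It is a discrete-time relative of the generators of Davies [7] and an idealized relative of quantum Metropolis sampling [17].

Let $\mathcal A_E$ be the complex linear span of all products of the $\Pi_i$ and the moves of height at most $E$.

*Property QWR (quantum weak reversibility):* every $\mathcal A_E$ is closed under taking adjoints.

This holds, for example, whenever the $A_a$ are Hermitian. Let $\mathcal H_{<E}$ be the sum of the eigenspaces with energy below $E$. The *depth* of a unit eigenvector $\psi$ of energy $E$ is

$$d(\psi)=\min\{d\ge0:\ \psi\in\operatorname{span}\mathcal A_{E+d}\mathcal H_{<E}\},$$

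with $\min\emptyset=\infty$ and $e^{-\infty}=0$. Let $d^*$ be the largest depth of an eigenvector with energy above $E_0$.

**THEOREM 3.** *Let density matrices $\rho_k$ evolve under* (2.4). *Assume QWR and* (1.1).

(a) *For each unit eigenvector $\psi$ of $H$, $\langle\psi,\rho_k\psi\rangle\to0$ from every start if and only if $\sum_k\exp(-d(\psi)/T_k)=\infty$.*

(b) *$\operatorname{tr}(\Pi_0\rho_k)\to1$ from every start if and only if $\sum_k\exp(-d^*/T_k)=\infty$.*

To recover Hajek's setting, take $H=\operatorname{diag}V$ and $A_{xy}=R(x,y)^{1/2}|y\rangle\langle x|$. The diagonal of $\rho_k$ then evolves by (1.2). The algebra $\mathcal A_E$ is spanned by the $\Pi_i$ and those $|y\rangle\langle x|$ for which a nonempty path leads from $x$ to $y$ at height $E$. So QWR is exactly weak reversibility, and under it $d(|x\rangle)=d(x)$.

When $H$ has multiple eigenvalues, the dynamics need not reduce to a Markov chain on an eigenbasis. I know of no earlier exact cooling criterion in that case. The sufficient conditions for quantum annealing in [16] concern a different procedure, driven by a decreasing transverse field.

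## 3. Forests and the proof of Theorem 1

### 3.1. Tame functions

The real exponential field is o-minimal by Wilkie's theorem [19]. We use two standard consequences [8, Chapters 3 and 6].

- *Monotonicity.* A tame function is continuous and monotone on some interval $(0,\bar T)$.
- *Choice.* If a first-order condition involving tame functions of $T$ has a solution for each small $T$, then it has a solution that is a tame function of $T$.

From now on $T$ is small, and limits are taken as $T\to0$ unless stated otherwise. The symbol $\asymp$ means equality up to positive constant factors. Constants $c,C$ and functions $\varepsilon(T)\to0$ may change from line to line.

By monotonicity, a nonnegative tame function is either zero or positive throughout an interval $(0,\bar T)$. Two such functions either satisfy $r\asymp r'$, or one is positive and the other is negligible in comparison with it. If $r=o(r')$ and $r'>0$, then

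$$\theta=\big(r'\max(r,Tr')\big)^{-1/2}\quad\text{satisfies}\quad \theta r\to0,\quad\theta r'\to\infty. \tag{3.1}$$

Finally, a bounded tame vector or matrix $u(T)$ has a limit $u(0)$. Its entries are monotone, so every nonincreasing sequence of temperatures satisfies

$$\sum_{k\ge s}\|u(T_{k+1})-u(T_k)\|\le\varepsilon(T_s), \tag{3.2}$$

where $\varepsilon$ depends only on $u$.

### 3.2. Estimates at fixed temperature

We begin with a familiar exchange argument for forests.

**LEMMA 3.1.** *Both $r_j$ and $\sigma_j^x/\sigma_j$ are nonincreasing in $j$. Hence $\sigma_j^x\asymp\sigma_j$ for $j<j(x)$, and $\sigma_j^x=o(\sigma_j)$ for $j(x)\le j\le J$.*

PROOF. Let $F,F'$ be forests with $|F|>|F'|$. Then $F'$ has more trees than $F$ has roots. So some tree of $F'$, with vertex set $D$, contains no root of $F$. Exchange between $F$ and $F'$ all arcs that start in $D$.

No arc of $F'$ joins $D$ to its complement in either direction, so no cycle is created. The forest obtained from $F$ has one arc fewer and retains all roots of $F$. The other has one arc more. The product of the two weights is unchanged. Therefore

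$$\sigma_{j+1}\sigma_{j-1}\le\sigma_j^2,\qquad \sigma^x_{j+1}\sigma_j\le\sigma_j^x\sigma_{j+1}.$$

Also $r_1=\sigma_1\le1$. The last assertion follows because tame ratios have limits. ∎

Let $\mathcal Q_T$ be the box of arrays $q(z,y)$, $z\ne y$, with $K^{-1}p_T\le q\le Kp_T$. For $q\in\mathcal Q_T$ define

$$L^qu(z)=\sum_{y\neq z}q(z,y)\big(u(y)-u(z)\big),\qquad G^q_\theta=(I-\theta L^q)^{-1}.$$

Give each forest $F$ the mass $\theta^{|F|}\prod_{e\in F}q(e)$. The matrix-forest theorem [5] states that $G^q_\theta(z,y)$ is the fraction of the total mass carried by forests in which the path from $z$ ends at the root $y$. In particular, $G_\theta^q$ is stochastic and has a positive diagonal.

Let $\sigma_j(z,y)$ be the largest $p_T$-weight of such a forest with $j$ arcs, or zero if there is none. Then $\sigma_j(z,y)\le\sigma_j(y,y)=\sigma_j^y$, and

$$G^q_\theta(z,y)\asymp\frac{\max_j\theta^j\sigma_j(z,y)}{\max_j\theta^j\sigma_j}, \tag{3.3}$$

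with constants depending only on $n$ and $K$. Consecutive terms $\theta^j\sigma_j$ in the denominator have ratios $\theta r_j$.

The next lemma is the policy improvement argument of Howard [13].

**LEMMA 3.2.** *Given $A\subset\mathcal S$ and $\theta>0$, there are functions $u^+$ and $u^-$, each of the form $G_\theta^q1_A$ for a corner $q$ of $\mathcal Q_T$, such that*

$$\theta L^{q'}u^+\le u^+-1_A,\qquad \theta L^{q'}u^-\ge u^--1_A\qquad\text{for all }q'\in\mathcal Q_T .$$

*If $\theta$ is tame, they can be chosen tame.*

PROOF. Choose the first corner $q$, in a fixed enumeration, that maximizes the sum of the entries of $u=G_\theta^q1_A$. Suppose the first inequality fails at $z$ for some $q'$. By linearity we may take $q'$ to be a corner. Let $q''$ be $q$ with row $z$ replaced by that of $q'$.

Then $(I-\theta L^{q''})u\le1_A$, strictly at $z$. Hence $u\le G_\theta^{q''}1_A$, strictly at $z$, which contradicts maximality. Minimizing instead gives $u^-$. Both selections are first-order definable. ∎

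### 3.3. Proof of Theorem 1, part (a)

We may assume $j(x)\le J$, since otherwise (1.4) is trivial. Let $m$ be the largest index with $r_m\asymp\gamma_x$. Then $m\ge j(x)$ and $r_{m+1}=o(r_m)$. Put

$$A=\{y:j(y)\le m\},\qquad\theta=M/r_m,$$

where $M\ge1$ is a constant to be chosen. Let $u_T$ be the function $u^+$ of Lemma 3.2. We need three bounds on it.

First, $\theta^j\sigma_j\le\theta^m\sigma_m/M$ for $j<m$, while $\sigma_j^y=o(\sigma_j)$ for $y\in A$ and $m\le j\le J$. By (3.3), $u_T\le C/M+o(1)$, with $C$ independent of $M$. Fix $M$ so that $u_T\le1/2$ for small $T$.

Second, $u_T(z)\to0$ for $z\notin A$. To see this, use (3.1) to choose $\theta'$ with $\theta'r_m\to\infty$ and $\theta'r_{m+1}\to0$. At the scale $\theta'$, the term $j=m$ dominates all others in the denominator of (3.3). Thus, uniformly in $q$,

$$G^q_{\theta'}(z,z)\ge c,\qquad G^q_{\theta'}(z,A)\to0 .$$

The identity $G^q_{\theta'}G^q_\theta=G^q_{\theta'}+(\theta/\theta')(G^q_{\theta'}-I)G^q_\theta$ now gives

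$$c\,G^q_\theta(z,A)\le(G^q_{\theta'}G^q_\theta)(z,A)\le G^q_{\theta'}(z,A)+\theta/\theta'\to0 .$$

Third, $u_T(x)\ge c$. Indeed, at the scale $\theta$ the denominator in (3.3) is $\theta^m\sigma_m$. This is comparable to the term of index $j(x)-1$, because $\theta r_j\asymp1$ for $j(x)\le j\le m$. Moreover $\sigma^x_{j(x)-1}\asymp\sigma_{j(x)-1}$ and $x\in A$.

The first two bounds give $2u_T\le1_A+\eta(T)$ for some $\eta(T)\to0$. By Lemma 3.2,

$$L^qu_T\le\frac{r_m}{M}\big(\eta(T)-u_T\big)\qquad(q\in\mathcal Q_T).$$

By (1.3), this applies to the off-diagonal part of $P_k$ at $T=T_k$. Set $w_k=\mathbb E\,u_{T_k}(X_k)$ and $b_k=r_m(T_k)/M\le1$. Then

$$w_{k+1}\le(1-b_k)w_k+b_k\eta(T_k)+\|u_{T_{k+1}}-u_{T_k}\|_\infty .$$

Iterating and using (3.2), we obtain $w_t\le\exp(-\sum_{k=s}^{t-1}b_k)+\varepsilon(T_s)$. The third bound turns this into (1.4). If the series diverges, condition on $X_s$, let $t\to\infty$, and then let $s\to\infty$. ∎

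### 3.4. Proof of Theorem 1, parts (b) and (c)

Assume $\sum_k\gamma_x(T_k)<\infty$. Now let $m$ be the largest index with $\sum_kr_m(T_k)=\infty$. Then $0\le m<j(x)$ and $r_{m+1}=o(r_m)$. We apply Lemma 3.2 with $A=\{x\}$ at two scales.

Let $u_T$ be $u^-$ for $\theta=1/r_m$. The denominator in (3.3) is attained at $j=m$, so

$$u_T(z)\ge c\,\sigma_m(z,x)/\sigma_m .$$

Suppose first that $m<J$. Fix $\eta\in(0,1)$ and let $v_T$ be $u^-$ for $\theta=\eta/r_{m+1}$. At this scale the terms $\theta^j\sigma_j$ with $j<m$ are $o(\theta^m\sigma_m)$. Those with $j>m$ are at most $\eta\theta^m\sigma_m$. Since $\sigma_m^x\asymp\sigma_m$, we get, for small $T$,

$$v_T(x)\ge c_1,\qquad v_T\le C_1(u_T+\eta),\qquad L^qv_T\ge-r_{m+1}/\eta\quad(q\in\mathcal Q_T), \tag{3.4}$$

where $c_1\le1\le C_1$ do not depend on $\eta$.

If $m=J$, take the first corner that is selected for $u^-$ at arbitrarily large $\theta$. Let $v_T$ be the limit of its $G^q_\theta1_{\{x\}}$ as $\theta\to\infty$. This function is tame, and Lemma 3.2 gives $L^qv_T\ge0$ for all $q\in\mathcal Q_T$. Only forests with $J$ arcs contribute in the limit, so (3.4) holds again.

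Choose $\eta=c_1/(4C_1)$ and start the chain at $X_s=x$. The series $\sum_kr_{m+1}(T_k)$ converges. So for large $s$, (3.2) and (3.4) give $\mathbb E\,v_{T_k}(X_k)\ge c_1/2$ for all $k\ge s$. It follows that $w_k=\mathbb E\,u_{T_k}(X_k)\ge\eta$. By Lemma 3.2,

$$w_{k+1}-w_k\ge r_m(T_k)\big(\eta-\Pr[X_k=x]\big)-\|u_{T_{k+1}}-u_{T_k}\|_\infty .$$

Here $w_k\le1$, the last terms are summable, and $\sum_kr_m(T_k)=\infty$. This forces $\limsup_k\Pr[X_k=x]\ge\eta$, which proves (b).

By Lemma 3.1, $\gamma^*=\gamma_x$ for any $x\notin\mathcal S^*$ maximizing $j(x)$. Hence (c) follows from (a) and (b). ∎

## 4. Two-sided bounds and the proof of Theorem 2

In this section $n$ denotes the dimension. Give the space the norm whose unit ball is the convex hull of $\Omega\cup-\Omega$. Then $\|\Phi_T\|\le1$ and

$$e(s,t)=\|f\Phi_{s,t}\|,\qquad\text{where }\Phi_{s,t}=\Phi_{T_{t-1}}\cdots\Phi_{T_s}.$$

Fix also a Euclidean structure. A subscript $k$ on a function of $T$ means evaluation at $T_k$.

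### 4.1. Splitting the spectrum

**LEMMA 4.1.** *There are a tame $\gamma\in[0,1]$ and bounded tame projections $S(T),S'(T)$, commuting with $\Phi_T$, such that:*

(i) *$fS(0)=0$, and the eigenvalues of $\Phi_T$ on $\ker S$ have modulus at most $1-\gamma$;*

(ii) *$fS'(0)\ne0$, and the eigenvalues of $\Phi_T$ on $\operatorname{ran}S'$ have modulus at least $1-C\gamma$.*

PROOF. List the numbers $1-|z|$, for the eigenvalues $z$ of $\Phi_T$ with multiplicity, as $a_1\ge\dots\ge a_n\ge0$. They are tame. Put $a_{n+1}=0$. Call $m$ a *break* if $m=0$, or if $a_m>0$ and $a_{m+1}=o(a_m)$.

For a break $m$, let $S^{(m)}$ be the spectral projection belonging to the last $n-m$ eigenvalues. It is real. It is also tame, being the unique projection that commutes with $\Phi_T$ and divides the spectrum in this way between its range and kernel.

We show that it is bounded. This is clear for $m=0$ and $m=n$. Otherwise, (3.1) provides integers $N$ with $Na_m\to\infty$ and $Na_{m+1}\to0$. Then $m$ eigenvalues of $\Phi_T^N$ tend to zero, and the others tend to one in modulus. Thus

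$$I-S^{(m)}=\frac1{2\pi i}\oint_{|z|=1/2}(z-\Phi_T^N)^{-1}\,dz .$$

On the contour the determinant of $z-\Phi_T^N$ has modulus at least $4^{-n}$. Its cofactors are bounded because $\|\Phi_T^N\|\le1$. So $S^{(m)}$ is bounded and has a limit at $T=0$.

Suppose some break satisfies $fS^{(m)}(0)=0$, and take the least one. It is not $0$, since $f\ne0$. Let $m'$ be the preceding break, and set $\gamma=a_m$, $S=S^{(m)}$ and $S'=S^{(m')}$. No break lies between $m'$ and $m$, so $a_{m'+1}\asymp a_m$. This gives (i) and (ii).

If no break satisfies $fS^{(m)}(0)=0$, let $m'$ be the last break. Then $a_{m'+1}=0$, and we take $\gamma=0$, $S=0$ and $S'=S^{(m')}$. ∎

We now prove (2.2) and (2.3) for this $\gamma$. The arguments apply to any finite nonincreasing sequence of small temperatures, including constant ones.

### 4.2. The upper bound

We use the following part of the Kreiss matrix theorem [14]. If a family of $n\times n$ matrices $\Psi$ satisfies $\sup_{\Psi,N}\|\Psi^N\|<\infty$, then there is a constant $C$ such that each member admits a Hermitian $Y$ with

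$$C^{-1}I\le Y\le CI,\qquad\Psi^*Y\Psi\le Y. \tag{4.1}$$

For real $\Psi$ we may replace $Y$ by its real part.

**LEMMA 4.2.** *Inequality* (2.2) *holds.*

PROOF. We may assume $\gamma>0$. Let $B=\Phi_T(I-S)$. Its powers $B^N=\Phi_T^N(I-S)$, $N\ge1$, are uniformly bounded, and its spectral radius is at most $1-\gamma$.

For $N_0=\lceil L/\gamma\rceil$, the matrix $B^{N_0}$ is bounded independently of $L$ and has eigenvalues of modulus at most $e^{-L}$. By the Cayley–Hamilton theorem, $\|B^{nN_0}\|\le1/2$ when $L$ is a large enough constant. Hence $\|B^N\|\le Ce^{-b\gamma N}$ for some constant $b\in(0,1)$.

The matrices $\Psi=(1+b\gamma)B$ therefore have uniformly bounded powers. By the choice property, (4.1) has a tame real solution $Y(T)$. In the norm $|v|_k=(v^*Y_kv)^{1/2}$,

$$|B_kv|_k\le(1+b\gamma_k)^{-1}|v|_k,\qquad |v|_{k+1}\le\big(1+C\|Y_{k+1}-Y_k\|\big)|v|_k .$$

Together with (3.2), this gives

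$$\|B_{t-1}\cdots B_l\|\le C\exp\Big(-c\sum_{k=l}^{t-1}\gamma_k\Big)\qquad(s\le l\le t). \tag{4.2}$$

The vectors $y_k=(I-S_k)\rho_k$ satisfy

$$y_{k+1}=B_ky_k+(S_k-S_{k+1})\rho_{k+1}.$$

By (4.2) and (3.2), $\|y_t\|\le Ce^{-c\Lambda}+\varepsilon(T_s)$. Since $fS(0)=0$, we have $f(\rho_t)=f(y_t)+f((S_t-S(0))\rho_t)$, and (2.2) follows. ∎

### 4.3. The lower bound

**LEMMA 4.3.** *If $\gamma\to0$, then* (2.3) *holds.*

PROOF. Let $\mathcal V_k=\operatorname{ran}S'_k$. These spaces have a common positive dimension. Define $U_k=S'_{k+1}\Phi_k:\mathcal V_k\to\mathcal V_{k+1}$ and $U=U_{t-1}\cdots U_s$.

Let $\delta_k$ be the larger of the two operator norms of $S'_{k+1}-S'_k$. By (3.2), $\delta=\sum_{k=s}^{t-1}\delta_k\le\varepsilon(T_s)\le1/2$. On $\mathcal V_k$ we have $U_k-\Phi_k=(S'_{k+1}-S'_k)\Phi_k$. Consequently

$$\|U\|\le e^\delta,\qquad\|Uu-\Phi_{s,t}u\|\le\delta e^\delta\|u\|\quad(u\in\mathcal V_s). \tag{4.3}$$

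By Lemma 4.1(ii), $\Phi_k$ multiplies Euclidean volume in $\mathcal V_k$ by at least $(1-C\gamma_k)^n$. The map $S'_{k+1}$ multiplies every length in $\mathcal V_k$ by at least $1-\delta_k$. So the product of the singular values of $U$ is at least $ce^{-C\Lambda}$. Each singular value is bounded above by (4.3). Hence $\|U^{-1}\|\le Ce^{C\Lambda}$.

Fix $v_0$ with $f(S'(0)v_0)=2$, and put $u=U^{-1}S'_tv_0$. Then $f(Uu)\ge1$ and $\|u\|\le Ce^{C\Lambda}$. By (4.3),

$$e(s,t)\ge\frac{f(\Phi_{s,t}u)}{\|u\|}\ge\frac1{\|u\|}-\|f\|\delta e^\delta ,$$

which is (2.3). ∎

### 4.4. Proof of Theorem 2

Choose a basis $\omega_1,\dots,\omega_n$ contained in $\Omega$. Every linear functional $\ell$ that is nonnegative on $\Omega$ satisfies

$$\|\ell\|\le C\sum_i\ell(\omega_i). \tag{4.4}$$

Let $N$ be geometric with mean $\theta\to\infty$. If $\theta\gamma\to\infty$, Lemma 4.2 at constant temperature gives

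$$g\le C\,\mathbb E e^{-c\gamma N}+\varepsilon(T)\to0 .$$

If $\theta\gamma\to0$, then $\gamma\to0$. Now (4.4), Lemma 4.3 and Jensen's inequality give

$$g\ge c\,\mathbb E\|f\Phi_T^N\|\ge ce^{-C\theta\gamma}-\varepsilon(T).$$

Thus $\gamma$ is an escape rate. If two escape rates were not comparable, (3.1) would give a $\theta$ for which the two conclusions in (2.1) contradict each other. This proves (a), and with it (c).

Suppose the series in (b) diverges. For $s\le s'\le t$ we have $e(s,t)\le e(s',t)$. So (2.2) gives $\limsup_te(s,t)\le\varepsilon(T_{s'})$, which tends to zero as $s'\to\infty$.

Suppose the series converges. Then $\gamma\to0$, and (2.3) gives $\inf_te(s,t)>0$ for large $s$. By (4.4), convergence fails from one of the starts $\rho_s=\omega_i$. ∎

## 5. Proof of Theorem 3

We show that $\lambda^{d(\psi)}$ is an escape rate for $f(\rho)=\langle\psi,\rho\psi\rangle$. Write $\Phi=\Phi_T$ and $\Phi^*u=\sum_WW^*uW$. The range of each of these maps consists of operators commuting with $H$. In this section $\|\cdot\|$ is the usual operator norm, $\|\cdot\|_2$ is the Hilbert–Schmidt norm, and $P^\perp=I-P$.

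### 5.1. A stationary operator comparable to the Gibbs weight

**LEMMA 5.1.** *There is an operator $\pi$, commuting with $H$, such that $\Phi\pi=\pi$ and $c\lambda^H\le\pi\le C\lambda^H$.*

PROOF. By QWR, $\mathcal H$ is an orthogonal sum of minimal invariant subspaces of $\mathcal A_{E_q}$. All the operators (2.4) lie in this algebra. We may therefore treat each summand separately, and assume that there is no nontrivial invariant subspace.

For an orthogonal projection $P$ commuting with $H$, define its outflow by

$$O(P)=\operatorname{tr}\big(P^\perp\Phi(\lambda^HP)\big)=\sum_M\lambda^{h(M)}\|P^\perp MP\|_2^2+\sum_i\lambda^{E_i}\|P^\perp Z_iP\|_2^2 .$$

It is positive unless $P=0$ or $P=I$. We claim that

$$O(P^\perp)\le C\,O(P), \tag{5.1}$$

uniformly in $P$ and $T$. This is an operator version of the cut-balance condition of Hendrickx and Tsitsiklis [11].

Replacing $P$ by $P^\perp$ leaves the terms in $Z_i$ unchanged and replaces $\|P^\perp MP\|_2$ by $\|P^\perp M^*P\|_2$. By QWR, $M^*$ is a fixed linear combination of products of the $\Pi_i$ and of moves $M'$ with $h(M')\le h(M)$. We have $P^\perp\Pi_iP=0$ and

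$$\|P^\perp XYP\|_2\le\|P^\perp XP\|_2\|Y\|+\|X\|\,\|P^\perp YP\|_2 .$$

Hence $\|P^\perp M^*P\|_2^2\le C\sum_{h(M')\le h(M)}\|P^\perp M'P\|_2^2$. Since $\lambda^{h(M)}\le\lambda^{h(M')}$, (5.1) follows.

Let $\pi$ be a density matrix fixed by $\Phi$; one exists by compactness and convexity. It commutes with $H$. Let $\alpha>\beta$ be consecutive distinct eigenvalues of $\lambda^{-H}\pi$, and let $P$ be its spectral projection for $[\alpha,\infty)$. Stationarity and preservation of the trace give

$$\alpha\,O(P)\le\operatorname{tr}\big(P^\perp\Phi(\pi P)\big)=\operatorname{tr}\big(P\,\Phi(\pi P^\perp)\big)\le\beta\,O(P^\perp).$$

Thus $\alpha\le C\beta$. All eigenvalues of $\lambda^{-H}\pi$ are therefore comparable, and a multiple of $\pi$ has the required bounds. ∎

Now fix a unit eigenvector $\psi$, with energy $E$ and depth $d$. Let $\Pi$ be the spectral projection of $H$ for $E$, and let $Q=|\psi\rangle\langle\psi|$.

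### 5.2. Escape on long time scales

Dirichlet forms were used to identify the critical depth of reversible chains by Holley and Stroock [12]. Here we use an operator Dirichlet form, which requires only stationarity.

**LEMMA 5.2.** *If $\theta\lambda^d\to\infty$, then $g(T,\theta)\to0$.*

PROOF. Put $u=G_\theta^*Q$. Then $u$ commutes with $H$, $0\le u\le I$, $g=\|u\|$, and

$$\theta(u-\Phi^*u)=Q-u. \tag{5.2}$$

Since $\operatorname{tr}(\pi u)=\operatorname{tr}(\pi Q)\le C\lambda^E$, Lemma 5.1 gives $\|u\Pi_i\|\le C\lambda^{E-E_i}$. So $u\to0$ on $\mathcal H_{<E}$.

Expanding the commutators and using $\Phi\pi=\pi$, we find

$$\mathcal D:=\sum_W\operatorname{tr}\big(\pi[u,W]^*[u,W]\big)=2\operatorname{Re}\operatorname{tr}\big(\pi u(u-\Phi^*u)\big).$$

By (5.2),

$$\tfrac12\theta\mathcal D+\operatorname{tr}(\pi u^2)=\operatorname{Re}\langle\pi\psi,u\psi\rangle\le C\lambda^E\|u\psi\|. \tag{5.3}$$

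Lemma 5.1 also gives $\mathcal D\ge c\sum_M\lambda^{h(M)}\|[u,M]\|_2^2$. Every move of height at most $E+d$ therefore satisfies

$$\|[u,M]\|_2^2\le C/(\theta\lambda^d)\to0 .$$

It follows that $[u,X]\to0$ for each fixed $X\in\mathcal A_{E+d}$. For $v\in\mathcal H_{<E}$ we get $uXv=[u,X]v+Xuv\to0$. By the definition of depth, $u\psi\to0$. Now (5.3) yields $\operatorname{tr}(\pi u^2)=o(\lambda^E)$, and hence $u\Pi\to0$.

It remains to show that $\|u\|=\|u\Pi\|$. Choose a unit eigenvector $v$ of $H$ with $uv=\|u\|v$. If its energy is not $E$, then $Qv=0$, and (5.2) gives

$$(1+\theta)\|u\|=\theta\langle v,(\Phi^*u)v\rangle\le\theta\|u\|,$$

so $u=0$. In either case $\|u\|=\|u\Pi\|$. ∎

### 5.3. Confinement on short time scales

**LEMMA 5.3.** *If $\theta\to\infty$ and $\theta\lambda^d\to0$, then $\liminf g(T,\theta)>0$.*

PROOF. The hypothesis forces $d>0$. Let $\mathcal A$ be the algebra generated by the $\Pi_i$ and the moves of height strictly less than $E+d$. It equals $\mathcal A_{E+d'}$ for some $0\le d'<d$.

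Let $P$ be the projection onto the orthogonal complement of $\mathcal A\mathcal H_{<E}$. By QWR it commutes with $\mathcal A$, and it vanishes on $\mathcal H_{<E}$. By minimality of $d$, the vector $\varphi=P\psi$ is nonzero. It has energy $E$.

We first bound

$$D=\Phi^*P-P=\tfrac12\sum_W\big(W^*[P,W]+[W^*,P]W\big),$$

which commutes with $H$. Moves of height below $E+d$ contribute nothing. Any other move starting at energy $E_i$ carries the factor $\lambda^{h(M)-E_i}\le\lambda^{E+d-E_i}$. For the same reason, $\|[Z_i^2,P]\|_2\le C\lambda^{E+d-E_i}$.

The contribution of $Z_i$ is $-\frac12[Z_i,[Z_i,P]]$. Work in an eigenbasis of $Z_i$ and use $(a-b)^2\le|a^2-b^2|$ for $a,b\ge0$. This gives $\|[Z_i,[Z_i,P]]\|_2\le\|[Z_i^2,P]\|_2$. Altogether,

$$\|D\Pi_i\|\le C\lambda^{E+d-E_i}.$$

Suppose $0\le\rho\le\lambda^{H-E}$. By Lemma 5.1, $\Phi^N\rho\le C\lambda^{H-E}$ for all $N$. Thus $|\operatorname{tr}(D\Phi^N\rho)|\le C\lambda^d$. Summing over steps and averaging over a geometric run length, we obtain

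$$|\operatorname{tr}(PG_\theta\rho)-\operatorname{tr}(P\rho)|\le C\theta\lambda^d\to0. \tag{5.4}$$

Split $\lambda^{H-E}=\rho'+\rho''$ with $\rho'=P\Pi$. Both parts are positive semidefinite, and $\operatorname{tr}(P\rho'')\to0$. By (5.4) and preservation of the trace,

$$\operatorname{tr}(PG_\theta\rho'')\to0,\qquad\operatorname{tr}(P^\perp G_\theta\rho')\to0. \tag{5.5}$$

Since $G_\theta\pi=\pi$, Lemma 5.1 gives $G_\theta\rho'+G_\theta\rho''\ge c\lambda^{H-E}$. With the first limit in (5.5), this yields

$$\langle\varphi,(G_\theta\rho')\varphi\rangle\ge c\|\varphi\|^2-o(1).$$

The operators $G_\theta\rho'$ are positive and bounded, so the second limit in (5.5) implies $P^\perp G_\theta\rho'\to0$. We may therefore replace $\varphi$ by $\psi$ on the left. Since $\rho'/\operatorname{tr}\rho'$ is a fixed density matrix, the lemma follows. ∎

By Lemmas 5.2 and 5.3, $e^{-d(\psi)/T}$ satisfies (2.1). Part (a) of Theorem 3 now follows from Theorem 2(b). Finally, $\operatorname{tr}(\Pi_0\rho_k)\to1$ holds exactly when $\langle\psi,\rho_k\psi\rangle\to0$ for every eigenvector of energy above $E_0$. The depths take finitely many values, so part (b) follows. ∎
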